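\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\capa}{\operatorname{Cap}}

\title{Survival of the fittest in genetic dynamics without crossover:\\ convergence time, population size and mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the genetic algorithm underlying genetic kinetic based optimization. The fittest fraction $\rho$ of the agents, the leaders, stay in place. Every other agent copies a leader with probability $\nu$ and mutates otherwise. There is no crossover and no consensus drift. For every objective function, mutation kernel and initial law, a sufficiently large population brings all leaders below a reachable level $a$ in $\log_\beta(1/p(a))$ generations, up to an additive error of about $1/\nu$. Here $\beta=1+\nu(1-\rho)/\rho$, and $p(a)$ is a discounted hitting probability for one mutating agent. No rule for choosing the same number of leaders gains more than $1/\nu$ on this time on average, even if it knows the minimizer. When ties have probability zero and $\beta\le2$, we characterize the population size at which this law sets in by a quantile of an explicit path functional, up to a factor $\log^3(1/p(a))$ and a change of quantile. Finally, we take small Gaussian mutations in dimension $d\ge2$, a coercive $C^1$ objective with countably many critical points, and a bounded initial density with finite variance. The mean-field limit is then a well-posed free boundary problem, and the capacity of the sublevel set that contains the leaders decays exponentially, at an exact rate that does not depend on the objective.
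\end{abstract}

\noindent\textbf{Key words.} Global optimization; Genetic algorithms; Rank-based selection; Mean-field limit; Free boundary problems; Capacity.

\section{Introduction}
Kinetic and mean-field equations have become a standard tool for the analysis of gradient-free global optimization. The best understood examples are consensus-based optimization \cite{PTTM,CCTT,FKR} and its binary counterpart, kinetic based optimization \cite{BBP}. In both, the objective $\E$ enters through the weights $e^{-\alpha\E}$, and the Laplace principle gives convergence to a neighbourhood of the minimizer when $\alpha$ is large. Genetic algorithms (GA) often use only a ranking of the agents, and then this argument is not available.

Albi, Ferrarese and Totzeck \cite{AFT} connected the two classes through genetic kinetic based optimization (GKBO), a swarm of leaders (parents) and followers (children) with changing labels. Their starting point is a continuous GA. In it the best agents are leaders and do not move, while a follower at $x$ jumps to a random leader $x_*$ or mutates:
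\begin{equation}\label{eq:GA}
x'=x_*\qquad\text{or}\qquad x'=x+\sigma_F\,\xi,\quad \xi\sim\mathcal N(0,\mathrm{Id}).
\end{equation}
Selection by rank, called the weighted strategy, is tested numerically in \cite{AFT} and used again in \cite{FT}. The analysis in \cite{AFT}, however, concerns labels that switch at constant rates, and it requires well-prepared initial data. It does not address what survival of the fittest achieves. The GA is also the only method in \cite[Figure 1]{AFT} without a mean-field counterpart.

Borghi and Pareschi \cite{BP} later proved convergence of a kinetic GA with Boltzmann selection, again by the Laplace principle, and Borghi \cite{B} proved propagation of chaos for fitness-based selection. Rank-based selection is left open in \cite{B} and, for a related model, in \cite{BIP}. In runtime analysis, upper bounds for rank-based algorithms are obtained from conditions on the passage between fitness levels \cite{CDEL,Cerf}.

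In this work we determine the convergence time of the GA \eqref{eq:GA}, with an arbitrary mutation kernel, without any structural assumption on $\E$. Suppose that a fraction $\rho$ of the $N$ agents are leaders and that followers jump with probability $\nu$. Set $\beta=1+\nu(1-\rho)/\rho$. Let $p(a)$ be the probability that a single mutating agent, which survives each step with probability $(1-\nu)/\beta$, ever visits $\{\E\le a\}$. When $p(a)>0$, put
\[
T(a)=\log_\beta\frac1{p(a)}.
\]
Our results are the following.
\begin{itemize}
\item \emph{Convergence time and optimality} (Theorem \ref{thm:time}). If $Np(a)$ is large, then with high probability the weighted strategy brings all leaders into $\{\E\le a\}$ at a time between $T(a)-1/\nu$ and $T(a)$, up to a small error. Every rule for choosing $\rho N$ leaders needs mean time at least $T(a)-1/\nu$. So in a large population keeping the fittest is essentially optimal, however deceptive the landscape is.
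\item \emph{Population size} (Theorem \ref{thm:pop}). Assume that ties have probability zero and that $\beta\le2$. We give a necessary condition and a sufficient condition on $N$ for following the curve $T$ down to the level $a$ with bounded delay. Both involve a quantile of the same functional of one mutation path. They differ by a factor of order $\log^3(1/p(a))$ and by the choice of quantile.
\item \emph{Mean-field limit and its rate} (Theorems \ref{thm:mf} and \ref{thm:cap}). For small Gaussian mutations, $d\ge2$ and the mild regularity in Assumption \ref{as:mf}, the GA converges to the unique solution of a Stefan-type problem. Its leaders converge to the set of global minimizers, and the capacity of the sublevel set that contains them is of exact order $e^{-ct}$. The rate $c$ depends neither on $\E$ nor on $\sigma_F$. The minimizer need not lie in the initial support.
\end{itemize}
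On the Rastrigin function in a fixed dimension $d\ge3$ it follows that $O(\log^2(1/\delta))$ agents and a small time step give accuracy $\delta$ in time $\frac{d-2}{c}\log\frac1\delta+O(1)$. No adaptation of an isotropic Gaussian mutation improves this time by more than $O(1)$ (Corollary \ref{cor:bench}).

Several ideas come from other fields. The martingale behind Theorem \ref{thm:time} is an analogue of the unbiasedness of adaptive multilevel splitting for an arbitrary reaction coordinate \cite{BGGLR,CDGR}. Unlike splitting, the GA does not run a trajectory to its end before selecting again, and the quantity being estimated is encoded in its running time. Second moment conditions on the population size go back to Aldous and Vazirani \cite{AV}. Truncating a likelihood ratio to get matching necessary and sufficient sample sizes is the method of Chatterjee and Diaconis \cite{CD}. Free boundary problems for branching particles with selection appear in \cite{DFPS,BBNP}. We follow Atar \cite{A1} in proving uniqueness for a weak formulation, and monotonicity of the boundary is also used in \cite{A2}, for motionless particles. Our proof uses Duvaut's time integration \cite{D} and a comparison reminiscent of Loynes' argument for Root barriers \cite{L}.

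The paper is organized as follows. Section \ref{sec:model} describes the dynamics, and Section \ref{sec:mf} derives the mean-field equation. Section \ref{sec:conv} contains the moment estimates and the convergence results. Section \ref{sec:pop} treats the population size, and Section \ref{sec:bench} applies the results to benchmark functions.

\section{Genetic dynamics with survival of the fittest}\label{sec:model}
Let $\E:\R^d\to\R$ be a Borel function, with sublevel sets $\Omega_a=\{\E\le a\}$. Let $P$ be a Markov kernel, which describes mutation, and let $g^0$ be a probability measure. We fix integers $1\le k<N$ and $\nu\in(0,1)$, and set
\begin{equation}\label{eq:const}
\rho=\frac kN,\qquad \beta=1+\nu\,\frac{1-\rho}{\rho},\qquad z=\frac{1-\nu}{\beta}.
\end{equation}

\subsection{Interaction between agents}
\begin{alg}\label{alg}
Draw $x_1^0,\dots,x_N^0$ independently from $g^0$. For $n=0,1,\dots$:
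\begin{enumerate}
\item Select a set $L_n$ of $k$ leaders, and set $x_i^{n+1}=x_i^n$ for $i\in L_n$.
\item Update the followers $i\notin L_n$ independently. With probability $\nu$, set $x_i^{n+1}=x_j^n$ with $j$ uniform in $L_n$. Otherwise draw $x_i^{n+1}$ from $P(x_i^n,\cdot)$.
\end{enumerate}
\end{alg}

We attach to each agent its \emph{history} $\omega_i^n=(y_0,\dots,y_m)$, whose last entry is $x_i^n$. Initially $\omega_i^0=(x_i^0)$. A mutation appends the new position, and a jump copies the history of the leader. For a function $\phi$ of histories we write $P\phi(\omega)=\int\phi(\omega,y)P(y_m,dy)$. Let $\F_n$ contain everything up to and including the choice of $L_n$. Each leader is copied $\nu(N-k)/k=\beta-1$ times on average, so
\begin{equation}\label{eq:drift}
\EE\Big[\sum_{i}\phi(\omega_i^{n+1})\,\Big|\,\F_n\Big]
=\beta\Big(\sum_{i\in L_n}\phi(\omega_i^n)+\sum_{i\notin L_n}zP\phi(\omega_i^n)\Big).
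\end{equation}

\subsection{Selection of the leaders}
A \emph{selection rule} is any way of choosing $L_n$ from the past, possibly at random. It may use complete knowledge of $\E$. The \emph{weighted strategy} takes the $k$ agents with the smallest values of $\E$, breaking ties arbitrarily. For any rule, let $q_n$ be the $k$-th smallest of the values $\E(x_i^n)$, and define the convergence time
\[
\tau(a)=\min\{n\ge0:\ q_n\le a\}.
\]
This is the first time at which $k$ agents lie in $\Omega_a$. Under the weighted strategy $q_n$ is non-increasing, leaders satisfy $\E\le q_n$, and followers satisfy $\E\ge q_n$.

\begin{remark}
Algorithm \ref{alg} is the GA of \cite[(1.2)--(1.3)]{AFT}, with a general kernel and with the convention that a follower either jumps or mutates in a given step. The exact identities below use this convention. The drift of the leaders towards a weighted mean, which GKBO adds, is absent here ($\nu_L=0$ in the notation of \cite{AFT}).
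\end{remark}

\section{Derivation of the mean-field equation}\label{sec:mf}
In this section we use the weighted strategy and the scaling
\begin{equation}\label{eq:scaling}
\nu=\varepsilon\nu_F,\qquad P=P_\varepsilon,\qquad t=\varepsilon n,\qquad
c=\nu_F\frac{1-\rho}{\rho},\qquad \lambda=\nu_F+c,
\end{equation}
where $P_s(x,\cdot)=\mathcal N(x,\sigma_F^2s\,\mathrm{Id})$ is the heat semigroup and $\nu_F,\sigma_F>0$.

\begin{assumption}\label{as:mf}
The dimension is $d\ge2$. The function $\E$ is $C^1$, tends to $+\infty$ at infinity, and has at most countably many critical points. The law $g^0$ has a bounded density and a finite second moment.
\end{assumption}

Write $f_0$ for the followers and $f_1$ for the leaders. The limit problem is
\begin{gather}
\partial_tg=\frac{\sigma_F^2}{2}\Delta f_0-\nu_Ff_0+cf_1,\qquad g(0)=g^0,\label{eq:mf}\\
g=f_0+f_1,\qquad f_1(\R^d)=\rho,\qquad f_1(\E>q(t))=0=f_0(\E<q(t)).\label{eq:constraint}
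\end{gather}
A \emph{weak solution} consists of a weakly continuous curve $g(t)$ of probability measures, measurable families $f_0(t),f_1(t)$ of non-negative measures, and a non-increasing function $q:(0,\infty)\to\R$. We require \eqref{eq:mf} in the sense of distributions and \eqref{eq:constraint} for almost every $t$. Measures are needed because leaders can accumulate on the free boundary $\{\E=q(t)\}$; see Remark \ref{rem:layer}.

Let $G=\int_0^\infty e^{-\lambda s}P_s\,ds$ be the inverse of $\lambda-\frac{\sigma_F^2}{2}\Delta$. Its kernel is positive, symmetric and integrable, and it is infinite on the diagonal since $d\ge2$. For a finite measure $\mu$, the potential $G\mu$ is defined at every point and is lower semicontinuous. Moreover $e^{-\lambda s}P_sG\mu\uparrow G\mu$ at every point as $s\downarrow0$. The function $Gg^0$ is bounded, continuous and positive.

\begin{proposition}\label{prop:U}
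Let Assumption \ref{as:mf} hold. Given a weak solution and $t>0$, define
\begin{equation}\label{eq:U}
U(t)=Gg^0-e^{-ct}Gg(t).
\end{equation}
Then $U(t)$ is a density of $\int_0^te^{-cr}f_0(r)\,dr$, and $0\le U(t)\le Gg^0$ everywhere. In particular $g(t)$ has a bounded potential and no atoms. Furthermore,
\begin{equation}\label{eq:vanish}
U(t,x)=0\qquad\text{whenever }\E(x)\le q(t)\text{ and }\nabla\E(x)\ne0.
\end{equation}
\end{proposition}

\begin{proof}
Substituting $f_1=g-f_0$ in \eqref{eq:mf} gives $\partial_t(e^{-ct}g)=e^{-ct}(\frac{\sigma_F^2}{2}\Delta-\lambda)f_0$. Hence
\begin{equation}\label{eq:integrated}
e^{-ct}g(t)=g^0-\Big(\lambda-\frac{\sigma_F^2}{2}\Delta\Big)\int_0^te^{-cr}f_0(r)\,dr,
\end{equation}
and applying $G$ proves the first claim. Thus $U(t)\ge0$ almost everywhere. Since $P_sU(t)\to U(t)$ at every point, $U(t)\ge0$ everywhere, that is, $Gg(t)\le e^{ct}Gg^0$.

As $q$ is non-increasing, $U(t)=0$ almost everywhere on $\{\E<q(t)\}$. For $x$ as in \eqref{eq:vanish} we have $\limsup_{s\to0}P_s(x,\{\E\ge q(t)\})\le\frac12$. Since $U(t)$ is bounded and upper semicontinuous,
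\[
U(t,x)=\lim_{s\to0}P_sU(t,x)\le\tfrac12U(t,x),
\]
which proves \eqref{eq:vanish}.
\end{proof}

\begin{theorem}\label{thm:mf}
Let Assumption \ref{as:mf} hold and let $\rho\in(0,1)$. Problem \eqref{eq:mf}--\eqref{eq:constraint} has a weak solution. Any two weak solutions have the same $g$, and the same $f_0,f_1$ for almost every $t$. Suppose that $N\to\infty$, $k/N\to\rho$ and $\varepsilon\to0$, with no relation between $N$ and $\varepsilon$. Then the empirical measure $g^N(t)$ at step $\lfloor t/\varepsilon\rfloor$ converges weakly to $g(t)$, locally uniformly in $t$, in probability.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Take two solutions, mark the second with a tilde, and set $w=U-\tilde U$. The map $t\mapsto w(t)$ is Lipschitz in $L^1$, and $w(0)=0$. Since $f_0$ and $\tilde f_0$ have the same mass, $\int w(t)\,dx=0$. Therefore
\[
F(t):=\int w^+(t)\,dx=\int w^-(t)\,dx .
\]
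From $\partial_tU=e^{-ct}(g-f_1)$ and \eqref{eq:integrated} we obtain
\[
\partial_tw=\frac{\sigma_F^2}{2}\Delta w-\lambda w+e^{-ct}(\tilde f_1-f_1).
\]
For $\eta>0$ let $\Phi(0)=0$ and $\Phi'(v)=\min\{v^+/\eta,1\}$. Apply $P_s$ to the equation, multiply by $\Phi'(P_sw)$ and integrate. The first two terms on the right and the term with $f_1$ contribute non-positively. Since $w\le U$, for almost every $t$
\begin{equation}\label{eq:kato}
\frac{d}{dt}\int\Phi(P_sw)\,dx\le\int\Phi'(P_sw)\,P_s\tilde f_1\,dx
\le\min\Big\{\rho,\ \frac1\eta\langle\tilde f_1(t),P_{2s}U(t)\rangle\Big\}.
\end{equation}
Let $I=\{t:\tilde q(t)\le q(t)\}$. For almost every $t\in I$, the measure $\tilde f_1(t)$ is carried by $\Omega_{q(t)}$ and does not charge the countable set of critical points. By \eqref{eq:vanish} and bounded convergence, the right side of \eqref{eq:kato} then tends to zero as $s\to0$. We integrate in time, let $s\to0$ and then $\eta\to0$, and find
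\[
F(t_2)-F(t_1)\le\rho\,\big|[t_1,t_2]\setminus I\big|\qquad(t_1<t_2).
\]
By Lebesgue's density theorem, $F'\le0$ almost everywhere on $I$. Exchanging the two solutions does not change $F$, so $F'\le0$ almost everywhere on the complement of $I$ as well. Thus $F=0$ and $U=\tilde U$. By Proposition \ref{prop:U} and \eqref{eq:integrated}, $U$ determines $f_0$ and $g$.

\emph{Convergence and existence.} Let $f_0^N,f_1^N$ be the parts of $g^N$ carried by followers and leaders, and let $q^N(t)=q_{\lfloor t/\varepsilon\rfloor}$. For $\phi\in C_c^\infty(\R^d)$, identity \eqref{eq:drift} and a Taylor expansion give, on bounded time intervals,
\begin{equation}\label{eq:weakN}
\langle g^N(t)-g^N(0),\phi\rangle
=\int_0^t\Big(\big\langle f_0^N,\tfrac{\sigma_F^2}{2}\Delta\phi-\nu_F\phi\big\rangle+c\langle f_1^N,\phi\rangle\Big)dr+\mathcal M^N(t)+o(1),
\end{equation}
where $\mathcal M^N$ is a martingale. The increments of $\phi(x_i^n)$ are conditionally independent and have conditional second moments $O(\varepsilon)$. By Doob's inequality, $\EE\sup_{r\le t}|\mathcal M^N(r)|^2=O(t/N)$.

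Applying \eqref{eq:drift} to $1+|x|^2$ shows that $(1+C\varepsilon)^{-n}\langle g^N(\varepsilon n),1+|x|^2\rangle$ is a supermartingale for some constant $C$. So the second moments are bounded in probability, locally uniformly in time. Together with \eqref{eq:weakN}, this shows that $g^N$ is tight in the Skorokhod space and has continuous limit points. The measures $f_0^Ndt$ and $f_1^Ndt$ are dominated by $g^Ndt$, hence tight on bounded time intervals. The functions $q^N$ are monotone, with $\min\E\le q^N\le q_0$, and $q_0$ is bounded in probability. By Helly's theorem they are tight in $L^1_{\rm loc}$.

By Skorokhod's representation we may assume that all these objects converge almost surely along a subsequence. The limits of $f_1^Ndt$ and $f_0^Ndt$ have time marginals $\rho\,dt$ and $(1-\rho)\,dt$. They therefore have the form $f_1(t)dt$ and $f_0(t)dt$, and \eqref{eq:mf} follows from \eqref{eq:weakN}. Let $t_1<t_2$ be continuity points of the limit $q$, and let $\eta>0$. For large $N$, the measures $f_1^Ndt$ and $f_0^Ndt$ vanish on the open sets
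\[
(t_1,t_2)\times\{\E>q(t_1)+\eta\}\qquad\text{and}\qquad(t_1,t_2)\times\{\E<q(t_2)-\eta\},
\]
respectively. So do their limits, and \eqref{eq:constraint} follows. Every limit point is thus a weak solution, and uniqueness concludes the proof.
\end{proof}

\section{Moment estimates and convergence to the global minimum}\label{sec:conv}
Until Section \ref{sec:mfconv} the data $\E$, $P$ and $g^0$ are arbitrary. Let $(Y_m)$ be the Markov chain with kernel $P$ and initial law $g^0$, and set
\[
\theta_a=\min\{m\ge0:Y_m\in\Omega_a\},\qquad h_a(x)=\EE[z^{\theta_a}\mid Y_0=x],\qquad p(a)=\langle g^0,h_a\rangle,
\]
with the conventions $z^\infty=\beta^{-\infty}=0$. We only consider levels with $p(a)>0$, and we write $T(a)=\log_\beta(1/p(a))$. The law of a \emph{successful path} is the probability measure on finite paths
\[
\QQ_a(A)=\frac1{p(a)}\,\EE\big[z^{\theta_a};\ (Y_0,\dots,Y_{\theta_a})\in A\big].
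\]

\subsection{Evolution of the moments}
Let $\omega=(y_0,\dots,y_m)$ be a history with $y_0,\dots,y_{m-1}\notin\Omega_a$. Continue it as the chain $Y$, and define
\[
\phi_A(\omega)=\EE\big[z^{\theta_a-m};\ (Y_0,\dots,Y_{\theta_a})\in A\ \big|\ (Y_0,\dots,Y_m)=\omega\big].
\]
Then $0\le\phi_A(\omega)\le h_a(y_m)$. If $y_m\in\Omega_a$ we have $\phi_A(\omega)=\mathbf 1_A(\omega)$, and otherwise $\phi_A(\omega)=zP\phi_A(\omega)$. The moments we follow are
\[
M_n=\frac{\beta^{-n}}{N}\sum_ih_a(x_i^n),\qquad S_n^A=\frac{\beta^{-n}}{N}\sum_i\phi_A(\omega_i^n).
\]
Both are at most $\beta^{-n}$, and we give them the value $0$ at $n=\infty$. Under the weighted strategy no follower lies in $\Omega_a$ before time $\tau(a)$, so $S_n^A$ is defined for all $n\le\tau(a)$.

\begin{proposition}\label{prop:mom}
For every selection rule, $M_n$ is a supermartingale with $\EE M_0=p(a)$. Under the weighted strategy, every stopping time $\zeta\le\tau(a)$ satisfies
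\begin{equation}\label{eq:mean}
\EE S^A_\zeta=p(a)\QQ_a(A).
\end{equation}
If moreover $\beta^{-n}\phi_A(\omega_i^n)\le\kappa_n$ for all $i$ and all $n\le\zeta$, where $(\kappa_n)$ is deterministic and non-increasing, then
\begin{equation}\label{eq:var}
\Var S^A_\zeta\le\frac{p(a)\QQ_a(A)}{N}\Big(\kappa_0+2(\beta-1)\sum_{n\ge0}\kappa_n\Big).
\end{equation}
\end{proposition}

\begin{proof}
We have $zPh_a\le h_a$ everywhere, so the first claim follows from \eqref{eq:drift}. Under the weighted strategy and for $n<\tau(a)$, every follower satisfies $zP\phi_A=\phi_A$. Hence $S^A_{n\wedge\zeta}$ is a bounded martingale, which gives \eqref{eq:mean}.

Write $\psi_i^n=\beta^{-n}\phi_A(\omega_i^n)$ and $Z_n=\sum_i(\psi_i^n)^2$, and let $n<\zeta$. For a leader, $\psi_i^{n+1}=\psi_i^n/\beta$. For a follower, the mutation alone gives $\EE[\psi_i^{n+1}\mid\F_n]\ge\psi_i^n$. The updates are conditionally independent and $\beta^{-2}\ge1-2(\beta-1)$, so
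\[
N^2\Var(S^A_{n+1}\mid\F_n)\le\EE[Z_{n+1}\mid\F_n]-Z_n+2(\beta-1)Z_n .
\]
Also $N^2\Var S_0^A\le\EE Z_0$. Summing the variances of the martingale increments, we get
\[
N^2\Var S^A_{n\wedge\zeta}\le\EE Z_{n\wedge\zeta}+2(\beta-1)\sum_{l<n}\EE[Z_l;\,l<\zeta].
\]
For $l\le\zeta$ we have $Z_l\le N\kappa_lS^A_l$. We use \eqref{eq:mean} at the times $l\wedge\zeta$ and let $n\to\infty$.
\end{proof}

\subsection{Convergence time of the particle system}
\begin{theorem}\label{thm:time}
Let $\E$, $P$, $g^0$, $N$, $k$ and $\nu$ be arbitrary, and let $p(a)>0$.
\begin{enumerate}
\item[(i)] For every selection rule, $\EE\beta^{-\tau(a)}\le p(a)/\rho$. In particular,
\[
\EE\tau(a)\ge T(a)-\frac1\nu,\qquad \PP\Big(\tau(a)\le T(a)-\frac1\nu-s\Big)\le\beta^{-s}\quad(s\ge0).
\]
\item[(ii)] For the weighted strategy, $p(a)\le\EE\beta^{-\tau(a)}\le p(a)/\rho$.
\item[(iii)] For the weighted strategy and $\eta\in(0,1)$, with probability at least $1-\frac{1+2\beta}{\eta^2Np(a)}$,
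\[
T(a)-\frac1\nu-\log_\beta(1+\eta)\ \le\ \tau(a)\ \le\ T(a)+\log_\beta\frac1{1-\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
At time $\tau=\tau(a)$ at least $k$ agents have $h_a=1$. Therefore
\begin{equation}\label{eq:sandwich}
\rho\,\beta^{-\tau}\le M_\tau\le\beta^{-\tau},
\end{equation}
and this also holds when $\tau=\infty$. The inequality of arithmetic and geometric means gives $\beta=(1-\nu)+\nu/\rho\ge\rho^{-\nu}$, that is, $\log_\beta(1/\rho)\le1/\nu$.

For every rule, optional stopping gives $\EE M_\tau\le p(a)$. Then (i) follows from \eqref{eq:sandwich} and the inequalities of Jensen and Markov. For the weighted strategy, apply Proposition \ref{prop:mom} with $A$ the set of all paths, $\zeta=\tau$ and $\kappa_n=\beta^{-n}$. This gives $\EE M_\tau=p(a)$ and $\Var M_\tau\le(1+2\beta)p(a)/N$. Now (ii) follows from \eqref{eq:sandwich}, and (iii) follows from \eqref{eq:sandwich} and Chebyshev's inequality.
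\end{proof}

\begin{remark}
The number $T(a)$ depends on $\E$ only through the target set $\Omega_a$. In a large population, local minima and barriers outside the target therefore change the convergence time by at most about $1/\nu$, the mean time between two jumps of a follower. Their effect is on how large the population must be, which we quantify in Section \ref{sec:pop}.
\end{remark}

\subsection{Convergence of the mean-field dynamics}\label{sec:mfconv}
We return to the setting of Section \ref{sec:mf}. Let $\bar h_a(x)=\EE_xe^{-\lambda\theta}$, where $\theta$ is the first positive time at which Brownian motion with semigroup $P_s$ is in the compact set $\Omega_a$. We use the following classical facts \cite{PS}.
\begin{itemize}
\item There is a finite measure $e_a$ on $\Omega_a$ with $\bar h_a=Ge_a$. Its mass is the capacity $\capa\Omega_a$, which is monotone in the set.
\item We have $\bar h_a=1$ on $\Omega_a$ outside a polar set. A measure with bounded potential charges no polar set.
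\item As $r\to0$, a ball of radius $r$ has capacity $\asymp r^{d-2}$ if $d\ge3$, and $\asymp1/\log(1/r)$ if $d=2$.
\end{itemize}
We set $\bar p(a)=\langle g^0,\bar h_a\rangle=\langle e_a,Gg^0\rangle$.

\begin{theorem}\label{thm:cap}
Let Assumption \ref{as:mf} hold. Every weak solution satisfies
\begin{equation}\label{eq:law}
\rho\,e^{-ct}\le\bar p(q(t))\le e^{-ct}\quad(t>0),\qquad \lim_{t\to\infty}e^{ct}\bar p(q(t))=\rho .
\end{equation}
In particular, $q(t)\to\min\E$ and $\capa\Omega_{q(t)}\asymp e^{-ct}$ as $t\to\infty$. If the global minimizer $\bar x$ is unique, then
\begin{equation}\label{eq:caplaw}
\capa\Omega_{q(t)}\sim\frac{\rho}{Gg^0(\bar x)}\,e^{-ct}.
\end{equation}
If in addition $\E(x)-\min\E\asymp|x-\bar x|^2$ near $\bar x$, then
\[
q(t)-\min\E\asymp e^{-2ct/(d-2)}\quad(d\ge3),\qquad \log\frac1{q(t)-\min\E}\asymp e^{ct}\quad(d=2).
\]
\end{theorem}

\begin{proof}
The measure $e_{q(t)}$ has a bounded potential, hence no atoms. By \eqref{eq:vanish} we get $\langle e_{q(t)},U(t)\rangle=0$. By \eqref{eq:U} and the symmetry of $G$, this reads $\bar p(q(t))=e^{-ct}\langle g(t),\bar h_{q(t)}\rangle$. Since $g(t)$ charges no polar set, for almost every $t$
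\begin{equation}\label{eq:exact}
\bar p(q(t))=\rho\,e^{-ct}+e^{-ct}\langle f_0(t),\bar h_{q(t)}\rangle .
\end{equation}
This gives the two bounds in \eqref{eq:law} for almost every $t$, and for every $t$ because $\bar p(q(t))$ is monotone. For $t\ge1$ the function $Gg^0$ lies between two positive constants on $\Omega_{q(t)}\subset\Omega_{q(1)}$, so $\capa\Omega_{q(t)}\asymp e^{-ct}$. If $a>\min\E$, then $\Omega_a$ contains a ball and has positive capacity. Hence $q(t)\to\min\E$.

To identify the limit, fix $u>0$. By Proposition \ref{prop:U},
\[
\int_t^{t+u}e^{-cr}f_0(r)\,dr=U(t+u)-U(t)\le e^{-ct}Gg(t).
\]
We integrate \eqref{eq:exact} over $(t,t+u)$ and use $\bar h_{q(r)}\le\bar h_{q(t)}$ for $r\ge t$. This yields
\[
u\,\bar p(q(t+u))\le e^{-ct}\big(\rho u+\|G\bar h_{q(t)}\|_\infty\big).
\]
Now $0\le\bar h_{q(t)}\le1$ and $\|\bar h_{q(t)}\|_{L^1}=\lambda^{-1}\capa\Omega_{q(t)}\to0$. Since $G$ is convolution with an integrable function, $\|G\bar h_{q(t)}\|_\infty\to0$. So $\limsup_te^{ct}\bar p(q(t))\le\rho e^{cu}$ for every $u>0$, and \eqref{eq:law} is proved.

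If $\bar x$ is unique, the sets $\Omega_{q(t)}$ shrink to $\bar x$, and \eqref{eq:caplaw} follows from the continuity of $Gg^0$. The last claim follows by placing $\Omega_{q(t)}$ between two balls with radii of order $(q(t)-\min\E)^{1/2}$.
\end{proof}

\begin{remark}\label{rem:layer}
By \eqref{eq:integrated}, $g(t)=e^{ct}g^0$ on the open set $\{\E<q(t)\}$. Suppose that $\bar x$ is unique and lies outside the support of $g^0$, as in the experiments of \cite{AFT}. A point has zero capacity, so $q(t)>\min\E$ by \eqref{eq:law}. Thus $\bar x$ \emph{never} enters the support of $g(t)$. For large $t$ all leaders lie on the level set $\{\E=q(t)\}$, which contracts to $\bar x$. Convergence here cannot be proved through a lower bound on the mass of small balls around the minimizer, as is done in \cite{FKR,BP}.
\end{remark}

\section{The critical population size}\label{sec:pop}
Theorem \ref{thm:time}(iii) asks for $N\gg1/p(a)$, and far fewer agents often suffice. In this section we use the weighted strategy, and $\E$, $P$, $g^0$ are subject only to the following condition.

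\begin{assumption}\label{as:pop}
The law of $\E(Y_m)$ has no atoms for any $m\ge0$, and $\beta\le2$.
\end{assumption}

For fixed $b$, almost surely $\E(Y_m)\ne b$ for all $m$, and then $z^{\theta_{b'}}\to z^{\theta_b}$ as $b'\to b$. So $p$ is continuous. It is also non-decreasing, with $p(+\infty)=1$. Along a successful path for the level $b$, define
\begin{equation}\label{eq:R}
W_0=1,\qquad W_{m+1}=\frac1\beta\min\{W_m,\ p(\E(Y_m))\},\qquad R_b=\max_{0\le m\le\theta_b}\frac{W_m\,h_b(Y_m)}{p(b)} .
\end{equation}
The idea is that a lineage at $Y_m$ cannot mutate before the threshold reaches $\E(Y_m)$. If the population follows the curve $T$, the lineage reaches $Y_m$ at about time $\log_\beta(1/W_m)$. Then $R_b/N$ is the largest share of the martingale $M$ that a single ancestor carries. For $\gamma\in(0,1)$ set
\[
r_b(\gamma)=\min\{r\ge1:\ \QQ_b(R_b\le r)\ge\gamma\},\qquad N_*(a,\gamma)=\sup_{b\ge a}r_b(\gamma)\le\frac1{p(a)} .
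\]
For $K\ge1$, the event that the algorithm follows $T$ down to the level $a$, with delay at most $\log_\beta K$, is
\[
\mathcal G(a,K)=\{\tau(b)\le T(b)+\log_\beta K\ \text{ for all }b\ge a\}.
\]

\begin{theorem}\label{thm:pop}
Let Assumption \ref{as:pop} hold, let $p(a)>0$, and put $\ell=1+\log_2(1/p(a))$.
\begin{enumerate}
\item[(i)] If $\PP(\mathcal G(a,K))\ge\frac34$, then $\displaystyle N\ge\frac1{4K}\,N_*\Big(a,\frac{\rho}{2K}\Big)$.
\item[(ii)] For every $\gamma\in(0,1)$,
\begin{align}
\PP\big(\mathcal G(a,4/\gamma)\big)&\ge1-15\Big(\frac{\ell^3N_*(a,\gamma)}{\gamma\rho N}\Big)^{1/2},\label{eq:all}\\
\PP\big(\tau(a)\le T(a)+\log_\beta(2/\gamma)\big)&\ge1-15\Big(\frac{\ell^2\,r_a(\gamma)}{\gamma\rho N}\Big)^{1/2}.\label{eq:one}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $b\ge a$, form $M$ and $S^A$ with the level $b$, and work on $\mathcal G(a,K)$. Suppose that an agent at $y\notin\Omega_b$ is a leader at step $n-1$. Then $q_{n-1}\ge\E(y)$, so $\tau(b')\ge n$ for $b\le b'<\E(y)$. Letting $b'\uparrow\E(y)$, we get
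\begin{equation}\label{eq:ontime}
\beta^{-n}\ge p(\E(y))/K .
\end{equation}
Take an agent that lies in $\Omega_b$ at time $\tau(b)$, with history $(y_0,\dots,y_\theta)$. Let $n_m$ be the step at which the entry $y_m$ first appears on its ancestral line, so that $n_0=0$. For $m<\theta$, the ancestor at step $n=n_{m+1}-1$ has history $(y_0,\dots,y_m)$. Only leaders pass on a history unchanged. Hence either $n=n_m$, or the ancestor at step $n-1$ was a leader at $y_m$ and \eqref{eq:ontime} applies. In both cases
\[
\beta^{-n_{m+1}}\ge\beta^{-1}\min\{\beta^{-n_m},\ p(\E(y_m))/K\}.
\]
By induction $\beta^{-n_m}\ge W_m/K$, and therefore $M_{n_m}\ge W_mh_b(y_m)/(KN)$ for all $m\le\theta$.

The maximal inequality for non-negative supermartingales gives $\PP(\sup_nM_n>4p(b))\le\frac14$. So with probability at least $\frac12$, the event $\mathcal G(a,K)$ occurs and all agents in $\Omega_b$ at time $\tau(b)$ have their history in $A=\{R_b\le4KN\}$. In that case
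\[
S^A_{\tau(b)}\ge\rho\,\beta^{-\tau(b)}\ge\rho\,p(b)/K .
\]
By \eqref{eq:mean}, $\QQ_b(A)\ge\rho/(2K)$. This means $r_b(\rho/(2K))\le4KN$, and we take the supremum over $b$.

(ii) We first exclude that the threshold moves too fast. Let $J=\lfloor\log_2(1/p(a))\rfloor\le\ell-1$. Choose $b_j\ge a$ with $p(b_j)=2^{-j}$ for $1\le j\le J$, and set $b_{J+1}=a$. For $H\ge2$, Theorem \ref{thm:time}(i) and Markov's inequality give
\begin{equation}\label{eq:bad}
\PP(\mathcal B)\le\frac{2\ell}{\rho H},\qquad\text{where }\ \mathcal B=\bigcup_{j=1}^J\big\{\beta^{-\tau(b_j)}>H2^{-j-1}\big\}.
\end{equation}
Outside $\mathcal B$ we have
\begin{equation}\label{eq:notfast}
\beta^{-n}\le Hp(q_n)\qquad\text{for all }n<\tau(a).
\end{equation}
Indeed, this is clear if $p(q_n)\ge\frac12$. Otherwise $2^{-j-1}\le p(q_n)<2^{-j}$ for some $1\le j\le J$, because $q_n>a$. Then $\tau(b_j)\le n$, and so $\beta^{-n}\le H2^{-j-1}\le Hp(q_n)$.

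Now fix $b\ge a$, and put
\[
r=r_b(\gamma),\qquad A=\{R_b\le r\},\qquad \zeta=\tau(b)\wedge\min\{n:\ \beta^{-n}>Hp(q_n)\}.
\]
We claim that every history $(y_0,\dots,y_m)$ present at a step $n\le\zeta$ satisfies $\beta^{-n}\le HW_m$. This holds at $n=0$, and it persists when a history is kept or copied. An agent that mutates at a step $n<\zeta$ has $\E(y_m)\ge q_n$. Hence $\beta^{-n}\le H\min\{W_m,p(\E(y_m))\}$, which is the claim for its new history at step $n+1$.

By definition of $A$, the value $\phi_A(\omega)\le h_b(y_m)$ is zero unless $W_mh_b(y_m)\le rp(b)$. So Proposition \ref{prop:mom} applies at the level $b$ with
\[
\kappa_n=\min\{\beta^{-n},\ Hrp(b)\}.
\]
Since $\beta\le2$, we have $(\beta-1)/\log\beta\le1/\log2$, and so $(\beta-1)\lceil T(b)\rceil\le\ell$. Splitting the sum at $\lceil T(b)\rceil$ gives
\[
\kappa_0+2(\beta-1)\sum_n\kappa_n\le(1+2\ell)Hrp(b)+2\beta p(b)\le7\ell Hrp(b).
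\]
By \eqref{eq:mean}, \eqref{eq:var}, Chebyshev's inequality and $\QQ_b(A)\ge\gamma$, the event $S^A_\zeta<\gamma p(b)/2$ has probability at most $28\ell Hr/(\gamma N)$. Outside $\mathcal B$ we have $\zeta=\tau(b)$ by \eqref{eq:notfast}, and thus $S^A_\zeta\le\beta^{-\tau(b)}$. Consequently
\begin{equation}\label{eq:level}
\PP\Big(\mathcal B^c\cap\big\{\beta^{-\tau(b)}<\gamma p(b)/2\big\}\Big)\le\frac{28\,\ell H\,r_b(\gamma)}{\gamma N}.
\end{equation}
To get \eqref{eq:one}, add \eqref{eq:bad} and \eqref{eq:level} with $b=a$ and $H^2=\gamma N/(14\rho\,r_a(\gamma))$, and note that $4\sqrt{14}<15$. If this $H$ is less than $2$, the asserted bound is trivial.

For \eqref{eq:all}, sum \eqref{eq:level} over the at most $\ell$ levels $b_1,\dots,b_{J+1}$. This replaces $r_a(\gamma)$ by $\ell N_*(a,\gamma)$ in the same computation. Finally, given $b\ge a$, let $j$ be the first index with $b_j\le b$. Then $p(b)\le2p(b_j)$, so outside the exceptional events
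\[
\beta^{-\tau(b)}\ge\beta^{-\tau(b_j)}\ge\gamma p(b_j)/2\ge\gamma p(b)/4 .\qedhere
\]
\end{proof}

\begin{remark}
The order $1/p(a)$ can be necessary. Let mutation be independent resampling, $P(x,\cdot)=g^0$, with $\nu$ and $\rho$ fixed. Under $\QQ_a$ the time $\theta_a$ is dominated by a geometric variable that does not depend on $a$. Given $\theta_a$, the numbers $p(\E(Y_m))\ge g^0(\Omega_{\E(Y_m)})$ with $m<\theta_a$ dominate independent uniform variables on $(0,1)$. Hence $W_{\theta_a}$ is bounded below in probability, uniformly in $a$, and $N_*(a,\gamma)\asymp1/p(a)$ for fixed $\gamma$. The next section gives the opposite case, in which $r_a(1/2)$ stays bounded.
\end{remark}

\section{Application to benchmark functions}\label{sec:bench}
We take $d\ge3$ and the scaling \eqref{eq:scaling}, with $\rho=k/N$, $\nu_F$ and $\sigma_F$ fixed. We assume that $g^0$ has a bounded density, that the level sets of $\E$ have Lebesgue measure zero, and that
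\begin{equation}\label{eq:pinch}
c_1|x-\bar x|^2\le\E(x)-\E(\bar x)\le c_2|x-\bar x|^2\qquad(x\in\R^d)
\end{equation}
for some $c_1,c_2>0$. There may be any number of local minima. The translated Rastrigin function, which is the main test case in \cite{AFT}, satisfies these conditions. For $\delta\in(0,\frac12]$ put
\[
t_\delta=\frac{d-2}{c}\log\frac1\delta .
\]

\begin{corollary}\label{cor:bench}
Under these assumptions, for each $\eta\in(0,1)$ there is a constant $C_0$, independent of $\delta$, $N$ and $\varepsilon$, with the following properties.
\begin{enumerate}
\item[(i)] Let $N\ge C_0\log^2(1/\delta)$ and $\varepsilon\le\delta^2/(C_0\log(1/\delta))$, and use the weighted strategy. With probability at least $1-\eta$, all leaders lie within distance $\delta$ of $\bar x$ at all times $\varepsilon n\ge t_\delta+C_0$.
\item[(ii)] Take any $N$, any $\varepsilon<1/\nu_F$ and any selection rule. Allow each follower to use an isotropic Gaussian mutation whose variance is an arbitrary function of the past. The probability that $k$ agents lie within distance $\delta$ of $\bar x$ at some time $\varepsilon n\le t_\delta-s$ is at most $C_0e^{-cs}$.
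\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $\bar x=0$ and $\E(\bar x)=0$. Below, $C$ denotes constants independent of $\delta$, $N$, $\varepsilon$ and $C_0$. The function $v_r(x)=\min\{1,(r/|x|)^{d-2}\}$ is superharmonic, so its average under a centred isotropic Gaussian step from $x$ is at most $v_r(x)$. Since $g^0$ is a bounded probability density, $\langle g^0,v_r\rangle\le Cr^{d-2}$.

For (ii), the computation \eqref{eq:drift} shows that $\beta^{-n}N^{-1}\sum_iv_\delta(x_i^n)$ is a supermartingale. We have $\beta^n=(1+c\varepsilon)^n\le e^{c\varepsilon n}$. By the maximal inequality, the probability in question is at most $C\rho^{-1}\delta^{d-2}e^{c(t_\delta-s)}=C\rho^{-1}e^{-cs}$.

For (i), put $a=c_1\delta^2$. If $C_0$ is large, then $\varepsilon\le\delta^2$, $\nu\le\frac12$, and Assumption \ref{as:pop} holds. By \eqref{eq:pinch}, $\Omega_b$ lies in the ball of radius $r=(b/c_1)^{1/2}$, and optional stopping gives $h_b\le v_r$. Hence
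\begin{equation}\label{eq:upper}
h_a\le v_\delta,\qquad p(\E(y))\le C|y|^{d-2}.
\end{equation}

For a lower bound on $p(a)$, view $Y$ as a Brownian motion sampled at the multiples of $\varepsilon$. The set $\Omega_a$ contains the ball of radius $2\delta'$, where $\delta'=\frac\delta2(c_1/c_2)^{1/2}$. During $[0,1]$ the Brownian motion spends a mean time at least $\delta^d/C$ in the ball of radius $\delta'$. From any starting point, its total mean time in that ball is at most $C\delta^2$. So it hits the ball before time $1$ with probability at least $\delta^{d-2}/C$. Since $\varepsilon\le\delta^2$, it then lies in $\Omega_a$ at the next sampling time with probability at least $1/C$. Finally $z^m\ge1/C$ for $\varepsilon m\le2$. Therefore
\begin{equation}\label{eq:lower}
p(a)\ge\delta^{d-2}/C .
\end{equation}

We now bound $R_a$. Since $W_m\le p(\E(Y_{m-1}))$ for $m\ge1$, estimates \eqref{eq:upper} and \eqref{eq:lower} give
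\[
R_a\le C\max\Big\{|Y_0|^{2-d},\ \max_{1\le m\le\theta_a}\Big(\frac{|Y_{m-1}|}{\max\{|Y_m|,\delta\}}\Big)^{d-2}\Big\}.
\]
Under $\QQ_a$ the point $Y_0$ has density $h_ag^0/p(a)\le C|y|^{2-d}$. So $\QQ_a(|Y_0|\le s_0)\le Cs_0^2\le\frac14$ for a fixed small $s_0$. The inner maximum is at most $2^{d-2}$ if no step of the path is longer than $\delta$. The $\QQ_a$-probability of a longer step is at most
\[
\frac1{p(a)}\sum_{m\ge1}z^m\,\PP(\sigma_F\sqrt\varepsilon\,|\xi|>\delta)\le C\delta^{-d}\,\frac{\delta^2}{\varepsilon}\exp\Big(-\frac{\delta^2}{4\sigma_F^2\varepsilon}\Big)\le\frac14,
\]
provided that $C_0$ is large. Thus $r_a(1/2)\le C$.

By \eqref{eq:lower} we have $\ell\le C\log(1/\delta)$. For large $C_0$, inequality \eqref{eq:one} now shows that, with probability at least $1-\eta$,
\[
\varepsilon\tau(a)\le\frac{\varepsilon\log(4/p(a))}{\log(1+c\varepsilon)}\le\frac{1+c\varepsilon}{c}\log\frac{4}{p(a)}\le t_\delta+C .
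\]
From time $\tau(a)$ on, all leaders lie in $\Omega_a$, which is contained in the ball of radius $\delta$.
\end{proof}

\begin{remark}
With the smallest $N$ and the largest $\varepsilon$ allowed in (i), the algorithm uses $O(\delta^{-2}\log^4(1/\delta))$ evaluations of $\E$. Independent sampling from a bounded density needs at least of order $\delta^{-d}$. The exponent $2$ does not depend on the dimension, but the constant does, and we do not claim that this dependence is polynomial. Part (ii) covers the state-dependent mutation \cite[(1.4)]{AFT} with isotropic diffusion. It compares times at equal jump rate $\nu_F$, not numbers of evaluations.
\end{remark}

\section{Conclusion}
For the genetic dynamics underlying GKBO, one mutating agent determines the convergence time of a large population on any landscape, and no choice of the same number of leaders does essentially better than keeping the fittest. Under Assumption \ref{as:pop}, the successful paths of that agent also determine the required population size, up to a cubed logarithm and a change of quantile. Under Assumption \ref{as:mf}, the diffusive limit is a well-posed free boundary problem that minimizes globally, with a decay rate of the capacity that does not depend on the objective. All proofs use the facts that leaders stay in place and that followers copy them exactly. Crossover, the consensus drift of the full GKBO method, and anisotropic mutations that depend on the swarm are not covered.

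\begin{thebibliography}{99}
\bibitem{AFT} G. Albi, F. Ferrarese, and C. Totzeck. Kinetic based optimization enhanced by genetic dynamics. arXiv:2306.09199, 2023.
\bibitem{AV} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. In \emph{Proc. 35th IEEE FOCS}, 1994.
\bibitem{A1} R. Atar. A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535, 2020.
\bibitem{A2} R. Atar. A Durrett--Remenik particle system in $\R^d$. arXiv:2507.13990, 2025.
\bibitem{BBP} A. Benfenati, G. Borghi, and L. Pareschi. Binary interaction methods for high dimensional global optimization and machine learning. \emph{Appl. Math. Optim.}, 86:9, 2022.
\bibitem{BBNP} J. Berestycki, \'E. Brunet, J. Nolen, and S. Penington. A free boundary problem arising from branching Brownian motion with selection. arXiv:2005.09384, 2020.
\bibitem{B} G. Borghi. Chaos propagation in genetic algorithms: an optimal transport approach. arXiv:2601.14169, 2026.
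\bibitem{BIP} G. Borghi, H. Im, and L. Pareschi. Two-time-scale learning dynamics: a population view of neural network training. arXiv:2603.19808, 2026.
\bibitem{BP} G. Borghi and L. Pareschi. Kinetic description and convergence analysis of genetic algorithms for global optimization. arXiv:2310.08562, 2023.
\bibitem{BGGLR} C.-E. Br\'ehier, M. Gazeau, L. Gouden\`ege, T. Leli\`evre, and M. Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. arXiv:1505.02674, 2015.
\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.
\bibitem{Cerf} R. Cerf. The quasispecies regime for the simple genetic algorithm with ranking selection. arXiv:1403.5427, 2014.
\bibitem{CDGR} F. C\'erou, B. Delyon, A. Guyader, and M. Rousset. On the asymptotic normality of adaptive multilevel splitting. arXiv:1804.08494, 2018.
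\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.
\bibitem{CDEL} D. Corus, D.-C. Dang, A. V. Eremeev, and P. K. Lehre. Level-based analysis of genetic algorithms and other search processes. arXiv:1407.7663, 2014.
\bibitem{DFPS} A. De Masi, P. A. Ferrari, E. Presutti, and N. Soprano-Loto. Hydrodynamics of the $N$-BBM process. arXiv:1707.00799, 2017.
\bibitem{D} G. Duvaut. R\'esolution d'un probl\`eme de Stefan (fusion d'un bloc de glace \`a z\'ero degr\'e). \emph{C. R. Acad. Sci. Paris S\'er. A}, 276, 1973.
\bibitem{FT} F. Ferrarese and C. Totzeck. Localized KBO with genetic dynamics for multi-modal optimization. arXiv:2411.04840, 2024.
\bibitem{FKR} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{L} R. M. Loynes. Stopping times on Brownian motion: some properties of Root's construction. \emph{Z. Wahrsch. Verw. Gebiete}, 16:211--218, 1970.
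\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.
\bibitem{PS} S. C. Port and C. J. Stone. \emph{Brownian Motion and Classical Potential Theory}. Academic Press, 1978.
\end{thebibliography}
\end{document}
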